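\documentclass[a4paper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{A Short Proof of the False Alarm Law for CUSUM Change Detection
with an Energy Harvesting Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that runs the CUSUM test on harvested energy must skip every
observation it cannot pay for. Dey showed that its run length to a false
alarm is asymptotically exponential even when the mean harvest $\bar H$
is below the cost $E_s$ of a sample, by an argument based on Harris
recurrence and limit theorems for Markov random walks. We give a short
proof that uses neither. An exact identity expresses the alarm time as
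the ordinary CUSUM run length plus a renewal count of idle slots. The
strong law, Wald's identities and the classical renewal theorem then give
the limit law and the mean for every $\bar H>0$ at once. The exponent
turns out to be the classical one multiplied by $\min\{1,\bar H/E_s\}$.
The same identity gives the expected detection delay up to $o(1)$, with a
corrected constant term.
\end{abstract}

\section{Introduction}
Sensors that watch structures, industrial plants or networks for abrupt
changes often have to draw their power from the surroundings. The
standard detector for such tasks is Page's Cumulative Sum (CUSUM) test
\cite{page}, which accumulates log-likelihood ratios and raises an alarm
when the total passes a threshold $h$. It is judged by its delay after a
change and by its run length to a false alarm. When energy is unlimited,
both are well understood \cite{siegmund}. In particular, the run length
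to a false alarm, divided by $e^h$, is asymptotically exponential with an
explicit rate $\bar\beta$ \cite{khan,pt}.

Dey \cite{dey} studied a sensor that harvests an i.i.d.\ amount of energy
with mean $\bar H$ in each slot, and samples only when its battery holds
more than $E_s$. The main theorem there \cite[Theorem 3]{dey} gives the
exponential limit and the mean run length in the difficult case
$\bar H<E_s$. Its derivation shows that the battery is positive Harris
recurrent, treats the sampling indicator as a two-state Markov chain, and
applies a theorem of Karlin and Dembo \cite{kd} on Markov-dependent sums,
with some details deferred. We know of no other proof.

In this paper we prove the theorem by counting idle slots, and find that
the rate is simply $\bar\beta\min\{1,\bar H/E_s\}$. The proof occupies
Section~\ref{sec:main}. It needs no stability theory for the battery and
no split into cases, and it does not assume the limit law for the
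ordinary CUSUM test. Section~\ref{sec:low} checks that our rate is the
one in \cite{dey}, and then treats the detection delay.

Several ingredients come from earlier work. The closest is that of Geng
and Lai \cite{gl}, who write the alarm time as the time of a randomly
indexed sample in order to compute mean run lengths under Bernoulli
energy arrivals. Dey also notes that the samples actually taken form an
i.i.d.\ sequence. Our separation of active from idle slots borrows the
idea behind the decomposition of queues with server vacations
\cite{doshi}. The estimate for one excursion follows Iglehart
\cite{iglehart}, the ladder calculations are standard in sequential
analysis \cite{siegmund}, and the geometric count of excursions is the
usual regenerative argument \cite[Ch.~VI]{asmussen}. Our contribution is
the identity \eqref{eq:clock} for this sensor, and the observation that
it reduces the whole problem to these elementary steps.

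\section{Sequential Change Detection on Harvested Energy}
We first fix the notation for the ordinary test and state the tools to be
used. We then add the battery.

\subsection{Background on the CUSUM test}
The observations $X_1,X_2,\dots$ are independent, with density $f_0$
before the change and $f_1$ after it, where $f_1$ is absolutely
continuous with respect to $f_0$. Under $\PP_\infty$ they all have
density $f_0$, and under $\PP_1$ they all have density $f_1$. Let
$Z_1,Z_2,\dots$ be i.i.d.\ copies of $\log(f_1(X_1)/f_0(X_1))$, with the
value $-\infty$ allowed under $\PP_\infty$. As in \cite{dey}, we assume
throughout that $I=\E_1Z_1\in(0,\infty)$ and that $Z_1$ is
non-arithmetic, that is, its law under $\PP_1$ is not concentrated on any
set $d\mathbb Z$. Put $S_0=W_0=0$, $S_n=Z_1+\dots+Z_n$, and
\begin{align*}
W_n&=\max\{0,W_{n-1}+Z_n\},\\
\tau(h)&=\inf\{n\ge1:W_n>h\}.
\end{align*}

We use Wald's equation and Wald's likelihood ratio identity
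\cite{siegmund}. The latter says that if $T$ is a stopping time and
$A\subset\{T<\infty\}$ is determined by time $T$, then
$\PP_1(A)=\E_\infty[e^{S_T};A]$. If $S_T>-\infty$ on $A$, then also
$\PP_\infty(A)=\E_1[e^{-S_T};A]$.

We also use three textbook facts of renewal theory \cite{feller,asmussen}.
Let $Y_i\ge0$ be i.i.d.\ with mean $\mu\in(0,\infty)$. Let
$N(x)=\min\{n\ge0:Y_1+\dots+Y_n>x\}$, which has finite mean, and let
$r(x)=Y_1+\dots+Y_{N(x)}-x$ be the overshoot. As $x\to\infty$:
\begin{itemize}
\item[(R1)] $N(x)/x\to1/\mu$ a.s., and $\E N(x)/x\to1/\mu$.
\item[(R2)] If $Y_1$ is non-arithmetic, $r(x)$ converges in law to the
density $\PP(Y_1>y)/\mu$ on $y>0$. Hence
$\E e^{-r(x)}\to(1-\E e^{-Y_1})/\mu$.
\item[(R3)] If moreover $\E Y_1^2<\infty$, then
$\E r(x)=\mu\E N(x)-x\to\E Y_1^2/(2\mu)$.
\end{itemize}
Fact (R3) is needed only for the detection delay.

\subsection{The test with a harvesting sensor}
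The harvests $H_k\ge0$ are i.i.d.\ copies of a variable $H$ with mean
$\bar H\in(0,\infty)$. The initial charge $B_1\ge0$ may be random. The
initial charge, the harvests and the observations are independent. The
battery and the test statistic evolve by
\begin{equation}\label{eq:model}
\begin{aligned}
\xi_k&=1_{(B_k>E_s)},\qquad B_{k+1}=B_k+H_k-E_s\xi_k,\\
\bar W_k&=\max\Big\{0,\bar W_{k-1}+\xi_k\log\frac{f_1(X_k)}{f_0(X_k)}\Big\},
\end{aligned}
\end{equation}
with $\bar W_0=0$. Slot $k$ is \emph{active} if $\xi_k=1$. Otherwise it
is \emph{idle}, and $\bar W_k=\bar W_{k-1}$. The alarm time is
$\hat\tau(h)=\inf\{k\ge1:\bar W_k>h\}$. We often drop the argument $h$,
and we write
\[
\rho=\min\{1,\bar H/E_s\}.
\]

\section{Performance Analysis for Arbitrary $\bar H$}\label{sec:main}
We find in turn the number of slots per sample, the mean length of an
excursion of $W_n$ from zero, and the chance that an excursion raises an
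alarm. These three numbers determine the exponent.

\subsection{The sampling times}
Build the system from $B_1$ and three i.i.d.\ lists, all independent:
the list $(Z_i)$, and two lists $(H_i')$ and $(H_i'')$ of copies of $H$.
The $i$-th active slot uses the log-likelihood ratio $Z_i$ and harvests
$H_i'$. The $i$-th idle slot harvests $H_i''$. The type of a slot is
decided by $B_1$ and the entries already used, and given these the unused
entries keep their original joint law. So under $\PP_\infty$ and under
$\PP_1$ the construction has the same law as \eqref{eq:model}.

Let $t_n$ be the $n$-th active slot. Then $\bar W_{t_n}=W_n$, and the
battery does not depend on $(Z_i)$. Therefore
\begin{equation}\label{eq:change}
\hat\tau=t_\tau,\quad\text{with $(t_n)$ independent of $\tau$.}
\end{equation}
To compute $t_n$, put $V_j=\sum_{i=1}^j(E_s-H_i')$ and
\[
L(x)=\min\{l\ge0:H_1''+\dots+H_l''>x\}.
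\]
Let $U(x)=\E L(x)$. Both $L$ and $U$ are nondecreasing and vanish for
$x<0$. After $n-1$ active slots and $l$ idle slots, the battery holds
$B_1-V_{n-1}+H_1''+\dots+H_l''$. This exceeds $E_s$ exactly when
$l\ge L(E_s-B_1+V_{n-1})$. So the number $\ell_n=t_n-n$ of idle slots
before the $n$-th sample satisfies
\[
\ell_n=\max\{\ell_{n-1},\,L(E_s-B_1+V_{n-1})\},\qquad\ell_0=0.
\]
Since $L$ is monotone, this gives
\begin{equation}\label{eq:clock}
t_n=n+L(D_n),\quad D_n=E_s-B_1+\max_{0\le j<n}V_j .
\end{equation}

By the strong law, $D_n/n\to(E_s-\bar H)^+$ a.s. By (R1), both
$L(D_n)/n$ and $U(D_n)/n$ then tend a.s.\ to
$(E_s-\bar H)^+/\bar H=1/\rho-1$. As $L$ is independent of $D_n$, we have
$\E t_n=n+\E U(D_n)$. Finally $U(D_n)/n\le U(nE_s)/n$, which is bounded,
so we may take expectations in the limit. We have proved:

\begin{lemma}\label{lem:clock}
As $n\to\infty$, $t_n/n\to1/\rho$ a.s.\ and $\E t_n/n\to1/\rho$.
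\end{lemma}

\subsection{A single excursion}
This subsection concerns only the i.i.d.\ walk $S_n$. For $x\ge0$ let
$T_x=\inf\{n\ge1:S_n>x\}$, which is finite $\PP_1$-a.s., and let
$R_x=S_{T_x}-x$. Put $T_+=T_0$, $T_-=\inf\{n\ge1:S_n\le0\}$, and
\[
a=\PP_\infty(T_+=\infty),\qquad b=\PP_1(T_-=\infty).
\]
Reversing the order of $Z_1,\dots,Z_n$ turns the event $\{T_->n\}$ into
the event that $S_n>S_j$ for all $0\le j<n$. Summing over $n\ge0$ shows
that $\E_\infty T_-$ is the expected number of strict record highs,
counting time $0$, which is $\sum_{j\ge0}(1-a)^j$. The same argument
applies to $T_+$ and weak record lows under $\PP_1$. Hence
\begin{equation}\label{eq:dual}
\E_\infty T_-=1/a,\qquad \E_1T_+=1/b .
\end{equation}
The likelihood ratio identity gives
\begin{equation}\label{eq:ab}
a=1-\E_1e^{-S_{T_+}}>0,\quad b=1-\E_\infty e^{S_{T_-}}>0 .
\end{equation}
For the second formula, note that $T_-<\infty$ $\PP_\infty$-a.s.\ because
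$a>0$, and that $\PP_\infty(Z_1<0)>0$.

Under $\PP_1$, $R_x$ is the overshoot of the renewal process of ladder
heights. Its steps are copies of $S_{T_+}$, with mean $I/b$ by Wald's
equation. They are non-arithmetic. Indeed, $S_{T_+}-Z_1$ is a possibly
empty sum of ladder heights of the walk $(S_{n+1}-Z_1)_{n\ge0}$, so
$S_{T_+}\in d\mathbb Z$ a.s.\ would force $Z_1\in d\mathbb Z$ a.s. Thus
(R2) and \eqref{eq:ab} give
\begin{equation}\label{eq:delta}
\bar\delta:=\lim_{x\to\infty}\E_1e^{-R_x}=ab/I .
\end{equation}

Now let $g\ge0$ be a function for which $\phi(x)=\E_1g(R_x)$ is bounded
and has a limit $\phi(\infty)$. Restarting the walk at $T_-$ gives
\begin{align*}
\phi(h)={}&\E_1[g(R_h);T_h<T_-]\\
&+\E_1[\phi(h-S_{T_-});T_-<T_h].
\end{align*}
As $h\to\infty$ we have $T_h\to\infty$, so the last term tends to
$(1-b)\phi(\infty)$ by bounded convergence. Hence
\begin{equation}\label{eq:restart}
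\E_1[g(R_h);T_h<T_-]\to b\,\phi(\infty).
\end{equation}
For $g(y)=e^{-y}$, the left side equals $e^h\PP_\infty(T_h<T_-)$ by the
likelihood ratio identity. This proves:

\begin{lemma}\label{lem:exc}
The probability $p_h=\PP_\infty(T_h<T_-)$ satisfies
$e^hp_h\to b\bar\delta$ as $h\to\infty$.
\end{lemma}

\subsection{Asymptotic distribution of the time to a false alarm}
Work under $\PP_\infty$. The zeros $0=k_0<k_1<\cdots$ of $W_n$ cut its
path into i.i.d.\ excursions with lengths distributed as $T_-$. So
$k_j/j\to1/a$ a.s. Let $J$ be the index of the first excursion that
exceeds $h$. It is geometric with parameter $p_h$, so by
Lemma~\ref{lem:exc},
\[
\PP_\infty(e^{-h}J>x)=(1-p_h)^{\lfloor xe^h\rfloor}\to e^{-b\bar\delta x}.
\]
Also $k_{J-1}<\tau\le k_J$, and $J\to\infty$ a.s.\ as $h\to\infty$. By
\eqref{eq:change} and Lemma~\ref{lem:clock},
\[
\frac{\hat\tau}{J}=\frac{t_\tau}{\tau}\cdot\frac{\tau}{J}
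\to\frac1{\rho a}\quad\text{a.s.}
\]
Hence $e^{-h}\hat\tau$ converges in law to an exponential variable with
rate $\rho ab\bar\delta$, which is $\rho I\bar\delta^2$ by
\eqref{eq:delta}.

For the mean, let $\sigma=\min\{T_h,T_-\}$. At time $\sigma$ the ordinary
test either stops or starts afresh from zero. So Wald's equation gives
Page's formula \cite{page}, valid under either measure:
\begin{equation}\label{eq:page}
\E\tau=\E\sigma/\PP(T_h<T_-).
\end{equation}
Since $\E_\infty\sigma\uparrow1/a$, we get
$\E_\infty\tau\sim e^h/(ab\bar\delta)$. By Lemma~\ref{lem:clock}, for
each $\epsilon>0$ there is a constant $C_\epsilon$ with
$|\E t_n-n/\rho|\le\epsilon n+C_\epsilon$ for all $n$. Conditioning on
$\tau$ in \eqref{eq:change} gives
$|\E_\infty\hat\tau-\E_\infty\tau/\rho|\le\epsilon\E_\infty\tau+C_\epsilon$,
so $\E_\infty\hat\tau\sim\E_\infty\tau/\rho$. This completes the proof of
the main result.

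\begin{thm}\label{thm:fa}
Let $0<\bar H<\infty$, let the initial charge be arbitrary, and put
\[
\beta=\min\{1,\bar H/E_s\}\,I\bar\delta^2 .
\]
Then, as $h\to\infty$, the test \eqref{eq:model} satisfies
\begin{gather*}
\PP_\infty(e^{-h}\hat\tau(h)>x)\to e^{-\beta x}\quad\text{for all }x\ge0,\\
\E_\infty\hat\tau(h)=\frac{e^h}{\beta}\,(1+o(1)).
\end{gather*}
\end{thm}

\begin{remark}
For $\bar H\ge E_s$ the rate is the classical $\bar\beta=I\bar\delta^2$
of \cite{khan,pt}, and we recover \cite[Theorem 2]{dey}. The assumption
in \cite{dey} that $H$ has a density was not used.
\end{remark}

\section{Performance Analysis when $\bar H<E_s$}\label{sec:low}
For $\bar H<E_s$, the exponent is stated in \cite[Theorem 3]{dey} as
\begin{equation}\label{eq:mrw}
\beta_{MRW}=-\frac{\pi_1I_0\,c(\infty)}{\E_\infty\tilde S_{K_1}},\quad
c(\infty)=\frac{(1-\E_\infty e^{S_{T_-}})^2}{I\,\E_\infty T_-}.
\end{equation}
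Here $\pi_1$ is the stationary probability of an active slot,
$I_0=-\E_\infty Z_1$ is taken to be finite, and $\tilde S_{K_1}$ is the
first descending ladder height of the log-likelihood walk that pauses in
idle slots. We check that $\beta_{MRW}=\beta$, and then turn to the delay.

\subsection{The stationary probability of an active slot}
Give $B_1$ any stationary law. By Lemma~\ref{lem:clock}, the fraction of
active slots among the first $k$ tends a.s.\ to $\rho$. Its mean is
$\pi_1=\PP(B_1>E_s)$ for every $k$. Therefore
\begin{equation}\label{eq:pi}
\pi_1=\rho=\bar H/E_s .
\end{equation}

Theorem~\ref{thm:fa} does not need a stationary law to exist, but one is
easy to write down. The variable $M=\sup_{j\ge0}(-V_j)$ is finite, and
splitting off the first step shows that $(M+H-E_s)^+$ has the law of $M$
when $H$ is independent of $M$. Let $Y$ be uniform on $(0,E_s]$ and
independent of both, and put $B=M+H+Y$. Given $M+H=s$, the remainder
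$B-E_s1_{(B>E_s)}$ has the law of $(s-E_s)^++Y$. This is immediate for
$s\ge E_s$, and for $s<E_s$ the remainder is $s+Y$ reduced modulo $E_s$.
So the remainder has the law of $M+Y$, and adding a fresh harvest
restores the law of $B$. For exponential harvests, the stationary density
and \eqref{eq:pi} appear in \cite{morsi}.

\subsection{The false alarm exponent}
Pauses do not change the values that a walk visits, so
$\tilde S_{K_1}=S_{T_-}$.\footnote{In \cite{dey}, $K_1$ is defined by a
strict inequality and $T_-$ by a weak one. This makes no difference when
$\PP_\infty(S_{T_-}=0)=0$, for instance when $Z_1$ has no atoms. If ties
can occur, $K_1$ must be read as the first active slot at which the walk
is $\le0$. The strict reading would multiply $\beta_{MRW}$ by
$\PP_\infty(S_{T_-}<0)$, and by Theorem~\ref{thm:fa} it would then not be
the limiting rate.}
By Wald's equation and \eqref{eq:dual}, its mean is $-I_0/a$. By
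\eqref{eq:dual}--\eqref{eq:delta}, $c(\infty)=ab^2/I=b\bar\delta$.
Substituting these values and \eqref{eq:pi} into \eqref{eq:mrw} gives
$\beta_{MRW}=\rho ab\bar\delta=\beta$. We thus have Dey's theorem in its
original form.

\begin{cor}
If $\bar H<E_s$, then as $h\to\infty$ we have
$\PP_\infty(e^{-h}\hat\tau(h)>x)\to e^{-\beta_{MRW}x}$ for $x\ge0$, and
$\E_\infty\hat\tau(h)\sim e^h/\beta_{MRW}$. Moreover
$\beta_{MRW}=(\bar H/E_s)\,\bar\beta$.
\end{cor}

\begin{remark}
We never assumed that $\xi_k$ is a Markov chain, and in general it is not
one. If $H$ is uniform on $[0.3E_s,0.4E_s]$, no idle run lasts more than
four slots, yet some last more than one because $\pi_1<1/2$. The idle
runs of a two-state Markov chain have geometric lengths.
\end{remark}

\subsection{Average detection delay}
Nothing above depends on this subsection. Here we assume in addition that
$H$ is non-arithmetic and that $\E_1Z_1^2$, $\E H^2$ and $\E B_1$ are
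finite. We use one more classical fact: the supremum of a random walk
with finite negative drift has finite mean if and only if the positive
part of a step has a finite second moment \cite{kw},
\cite[Ch.~X]{asmussen}. Thus $\E M<\infty$.

We first count samples. Since $0<S_{T_+}\le Z_{T_+}$, Wald's equation
gives $\E_1S_{T_+}^2\le\E_1Z_1^2/b<\infty$. By (R3), $\E_1R_x$ is bounded
and tends to $\kappa_\infty=\E_1S_{T_+}^2/(2\E_1S_{T_+})$. Let
$q_h=\PP_1(T_h<T_-)$, so that $q_h\to b$. By \eqref{eq:page} and Wald's
equation, $I\,\E_1\tau=\E_1S_\sigma/q_h$, that is,
\[
I\,\E_1\tau=h+\frac{\E_1[R_h;T_h<T_-]+\E_1[S_{T_-};T_-<T_h]}{q_h}.
\]
The first expectation tends to $b\kappa_\infty$, by \eqref{eq:restart}
with $g(y)=y$. The second tends to $\E_1[S_{T_-};T_-<\infty]$, which is
finite because $\E_1[e^{-S_{T_-}};T_-<\infty]\le1$. Denote this limit by
$-b\bar\zeta$. Summing over the successive descending ladder heights
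shows that $\bar\zeta=-\E_1\min_{n\ge0}S_n$. We obtain the classical
expansion
\begin{equation}\label{eq:classical}
\E_1\tau=(h+\kappa_\infty-\bar\zeta)/I+o(1).
\end{equation}

We next count slots. By time reversal, $\max_{0\le j<n}V_j-V_{n-1}$ has
the law of $\max_{0\le j<n}(-V_j)$, which increases to $M$. So
\eqref{eq:clock} gives
\begin{equation}\label{eq:ED}
\E D_n-n(E_s-\bar H)\to\bar H-\E B_1+\E M .
\end{equation}
By (R3), $\bar HU(x)-x$ is bounded for $x\ge0$ and tends to
$\E H^2/(2\bar H)$. For $x<0$ it equals $-x$. Since $D_n\ge-B_1$ and
$D_n\to\infty$ a.s., dominated convergence gives
$\bar H\,\E U(D_n)-\E D_n\to\E H^2/(2\bar H)$. With
$\E t_n=n+\E U(D_n)$, this yields
\begin{equation}\label{eq:C}
\E t_n-\frac n\rho\to C:=1+\frac{\E M-\E B_1}{\bar H}+\frac{\E H^2}{2\bar H^2}.
\end{equation}
A convergent sequence is bounded, and $\tau\to\infty$ a.s. Conditioning
on $\tau$ in \eqref{eq:change} therefore gives
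$\E_1\hat\tau-\E_1\tau/\rho\to C$. Together with \eqref{eq:classical},
this proves:

\begin{thm}\label{thm:delay}
Let $\bar H<E_s$, let $H$ be non-arithmetic, and let $\E_1Z_1^2$,
$\E H^2$ and $\E B_1$ be finite. Then, as $h\to\infty$,
\[
\E_1\hat\tau(h)=\frac{E_s}{\bar HI}\,(h+\kappa_\infty-\bar\zeta)+C+o(1),
\]
where $C$ is given by \eqref{eq:C}.
\end{thm}

\begin{remark}
The leading term agrees with \cite[Eq.~(13)]{dey}, but the constant does
not. That formula has $2\kappa_\infty$ in place of $\kappa_\infty$. It
also depends on the initial charge only through the sampling indicator,
whereas each extra unit of initial energy in fact saves $1/\bar H$ slots.
The condition $\E H^2<\infty$ cannot be dropped: without it
$\E M=\infty$, and \eqref{eq:ED} with $U(x)\ge x/\bar H$ gives
$\E t_n-n/\rho\to\infty$.

For $\bar H\ge E_s$, \eqref{eq:clock} shows that $\E_1\hat\tau-\E_1\tau$
increases to $\E\lim_nU(D_n)$. This is positive if $\PP(H<E_s)>0$, and
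infinite if in addition $\bar H=E_s$. So the expansion in
\cite[Theorem 1]{dey}, which is that of $\E_1\tau$, also needs a term for
idle slots before it applies to $\hat\tau$.
\end{remark}

\section{Numerical Results}
We compare Theorem~\ref{thm:fa} with the exponents reported in
\cite{dey}; no new simulations were run. The example is a change from
$\mathcal N(0,1)$ to $\mathcal N(m,1)$ with $m=0.5$ and $E_s=0.5$~mJ.
Here $I=m^2/2$, and the standard approximation
$\bar\delta\approx e^{-0.583m}$ \cite{siegmund} gives
$\bar\beta\approx0.0698$. The two sets of values in Table~\ref{tab}
differ by less than $1.5\%$.

\begin{table}[h]
\centering
\caption{False alarm exponent}\label{tab}
\begin{tabular}{c|c|c}
$\bar H$ (mJ) & Theorem~\ref{thm:fa} & Reported in \cite{dey}\\\hline
$\ge0.5$ & 0.0698 & 0.0699\\
0.4 & 0.0558 & 0.0558\\
0.3 & 0.0419 & 0.0417\\
0.2 & 0.0279 & 0.0283
\end{tabular}
\end{table}

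\section{Conclusions}
An energy harvesting sensor runs the ordinary CUSUM test on an
independent clock, and \eqref{eq:clock} gives that clock exactly. The
exponential false alarm law then follows from renewal theory for i.i.d.\
variables, with no use of Markov random walks. The false alarm exponent
and the leading term of the delay depend on the harvest only through its
mean. The rest of the harvest distribution, and the initial charge, enter
the constant term of the delay.

\end{document}
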